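\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\MT}{\mathrm{MT}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\base}{\theta_{\mathrm{base}}}
\newcommand{\Lb}{\overline{L}}

\title{On Task Vectors and Gradient Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task arithmetic merges finetuned models by adding their weight displacements, scaled by a coefficient $\alpha$, to a common base. Zhou et al.\ (2025) compared it with joint training under full-batch gradient descent with step size $\eta$. The two methods agree after one epoch, and afterwards differ by an explicit curvature term of order $\eta^2$, up to $O(\eta^3)$. The original proof carries a second-order expansion of each finetuning run through an induction on the epochs. We give a proof that expands no trajectory. Three equalities write the gap exactly as $-\alpha\eta^2$ times a sum, and this sum is their curvature coefficient with its evaluation points moved by $O(\eta)$. The factor $-\alpha$ appears in the last line of their derivation but not in their statement, and a quadratic example shows that it is needed. The exact formula also bounds the whole gap, with no remainder term.
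\end{abstract}

\section{Introduction}
One pretrained network is often the starting point for many specialized models, and merging them avoids keeping a copy for each task. Task arithmetic \citep{ilharco} does this with a single sum: the changes made by the separate finetuning runs are rescaled and added to the pretrained weights. It is natural to ask how far the result lies from a model trained on all the tasks at once.

The main theorem of \citet{zhou} answers this question for gradient descent with a small step size, by identifying the leading term of the gap. Its proof tracks a linear drift and a quadratic correction for each task, establishes their form by induction, and then cancels the linear terms. The later account of \citet[Section~5.2]{crisostomi} follows the same route.

In this paper, we subtract the two models before making any approximation. Their difference is a sum of gradient differences. A gradient difference is an averaged Hessian applied to a difference of iterates, and a difference of iterates is again a sum of gradient differences. These three facts produce the coefficient of the theorem term by term.

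The paper contributes the following:
\begin{itemize}
\item \textbf{A Short Proof:} We derive the main theorem of \citep{zhou}, for any number of tasks and epochs and any $\alpha$, from a three-line identity and one Lipschitz comparison. Appendix~\ref{app:main} contains the entire argument.
\item \textbf{A Corrected Statement:} The formula printed in \citep{zhou} omits a factor $-\alpha$ and is false without it. We prove the formula with this factor restored.
\item \textbf{Bounds at Finite Step Size:} The same identity gives explicit bounds on the gap and on the $O(\eta^3)$ remainder.
\end{itemize}

\section{Merging Error as Gradient Differences}
We work in the setting of \citep{zhou}. Training is full-batch gradient descent (GD) with a constant step size, so an epoch is a single step.

\paragraph{Notations.}
Let $T$ be a finite set of tasks with losses $\Lb_t:\mathbb R^d\to\mathbb R$. Let $\base\in\mathbb R^d$, $\alpha\in\mathbb R$ and $\eta>0$. We write
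\[
g_t:=\nabla\Lb_t,\qquad g:=\alpha\sum_{t\in T}g_t,\qquad
r_t:=g-g_t=\alpha\sum_{t'\ne t}\nabla\Lb_{t'}+(\alpha-1)\nabla\Lb_t .
\]
Finetuning on task $t$ is GD on $\Lb_t$ with step size $\eta$. Multitask training (MT) is GD on $\sum_t\Lb_t$ with step size $\alpha\eta$. All runs start at $\base$, so after $j$ epochs their parameters are
\begin{equation}\label{eq:gd}
\theta_t^{(j)}=\base-\eta\sum_{m=0}^{j-1}g_t(\theta_t^{(m)}),
\qquad
\theta_\MT^{(j)}=\base-\eta\sum_{m=0}^{j-1}g(\theta_\MT^{(m)}).
\end{equation}
The task vectors are $\tau_t^{(k)}:=\theta_t^{(k)}-\base$, and task arithmetic (TA) returns $\theta_\TA^{(k)}:=\base+\alpha\sum_t\tau_t^{(k)}$. We use the Euclidean norm for vectors and the operator norm for matrices. The symbol $O(\cdot)$ refers to $\eta\to0$ with all other data fixed.

\begin{theorem}[{\citep[Theorem~1]{zhou}}, with the factor $-\alpha$ restored]\label{thm:main}
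Suppose that each $\Lb_t$ has a Lipschitz Hessian in some neighborhood of $\base$. Then
\begin{align}
\theta_\TA^{(1)}&=\theta_\MT^{(1)}\qquad\text{for every }\eta,\label{eq:first}\\
\theta_\TA^{(k)}&=\theta_\MT^{(k)}-\alpha\eta^2C_k+O(\eta^3)\qquad\text{for }k>1,\label{eq:later}
\end{align}
where
\begin{equation}\label{eq:C}
C_k:=\sum_{t\in T}\sum_{e=0}^{k-2}\nabla^2\Lb_t(\theta_\MT^{(e)})\sum_{m=0}^{e}r_t(\theta_\MT^{(m)}).
\end{equation}
\end{theorem}

The vector $C_k$ is exactly the coefficient written $C(\{\theta_\MT^{(j)}\}_{j=1}^{k-2})$ in \citep{zhou}. The smoothness hypothesis is implicit in the Taylor expansions used there, and we discuss it in Section~\ref{sec:smooth}.

\subsection{Necessity of the Factor \texorpdfstring{$-\alpha$}{-alpha}}\label{sec:factor}
The statement in \citep{zhou} has $+\eta^2C_k$ in place of $-\alpha\eta^2C_k$. To decide between them, take $d=1$, two tasks with $\Lb_1(\theta)=\Lb_2(\theta)=\theta^2/2$, $\base=1$ and $k=2$. Then
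\[
\theta_\TA^{(2)}=1+2\alpha\bigl((1-\eta)^2-1\bigr),\qquad
\theta_\MT^{(2)}=(1-2\alpha\eta)^2,\qquad
C_2=2(2\alpha-1).
\]
Hence $\theta_\TA^{(2)}-\theta_\MT^{(2)}=(2\alpha-4\alpha^2)\eta^2=-\alpha\eta^2C_2$. At $\alpha=1$ the gap is $-2\eta^2$, whereas the printed formula gives $+2\eta^2+O(\eta^3)$. The final display of \citep[Appendix~A.1]{zhou} does contain the factor $-\alpha$, so \eqref{eq:later} is the conclusion that their own derivation reaches.

\subsection{Proof Sketch}
The theorem follows from an exact formula for the gap. Let
\[
A_t^{(j)}:=\int_0^1\nabla^2\Lb_t\bigl((1-u)\,\theta_\MT^{(j)}+u\,\theta_t^{(j)}\bigr)\,du
\]
be the average Hessian of task $t$ on the segment between the two iterates at epoch $j$.

\begin{proposition}\label{prop:exact}
Suppose that the losses are $C^2$ on an open convex set $U$ containing $\theta_t^{(j)}$ and $\theta_\MT^{(j)}$ for all $t\in T$ and $j<k$. Then $\theta_\TA^{(k)}-\theta_\MT^{(k)}=-\alpha\eta^2\widehat C_k$, where
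\begin{equation}\label{eq:Chat}
\widehat C_k:=\sum_{t\in T}\ \sum_{0\le m<j<k}A_t^{(j)}\bigl[g(\theta_\MT^{(m)})-g_t(\theta_t^{(m)})\bigr].
\end{equation}
\end{proposition}

The argument, given in full in Appendix~\ref{app:main}, has two stages.

\paragraph{Stage 1: Subtracting the Updates}
TA and MT add up the same task gradients with the same weight $-\alpha\eta$. They differ only in where each gradient is evaluated, at $\theta_t^{(j)}$ or at $\theta_\MT^{(j)}$. The two values differ by $A_t^{(j)}(\theta_t^{(j)}-\theta_\MT^{(j)})$, and inserting \eqref{eq:gd} gives the proposition.

\paragraph{Stage 2: Moving the Evaluation Points}
With $j=e+1$, definition \eqref{eq:C} reads
\begin{equation}\label{eq:Cre}
C_k=\sum_{t\in T}\ \sum_{0\le m<j<k}\nabla^2\Lb_t(\theta_\MT^{(j-1)})\bigl[g(\theta_\MT^{(m)})-g_t(\theta_\MT^{(m)})\bigr].
\end{equation}
This is \eqref{eq:Chat} with the Hessian and one gradient evaluated at different points. All the points involved are within $O(\eta)$ of $\base$, so $\widehat C_k=C_k+O(\eta)$.

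\subsection{Bounding the Full Error}
Since Proposition~\ref{prop:exact} has no remainder, taking norms controls the gap itself.

\begin{theorem}[Bounds at finite step size]\label{thm:bound}
In the setting of Proposition~\ref{prop:exact}, suppose that $\|g_t\|\le G$ and $\|\nabla^2\Lb_t\|\le H$ on $U$ for all $t$. Put $R:=(|\alpha||T|+1)G$.
\begin{enumerate}
\item[(i)] Both $\|C_k\|$ and $\|\widehat C_k\|$ are at most $|T|\binom k2HR$. In particular,
\[
\bigl\|\theta_\TA^{(k)}-\theta_\MT^{(k)}\bigr\|\le|\alpha||T|\binom k2HR\,\eta^2 .
\]
\item[(ii)] If the Hessians are also $M$-Lipschitz on $U$, then
\[
\bigl\|\theta_\TA^{(k)}-\theta_\MT^{(k)}+\alpha\eta^2C_k\bigr\|
\le|\alpha||T|\binom k2\,kR\,(MR+H^2)\,\eta^3 .
\]
\end{enumerate}
\end{theorem}

The bound on $C_k$ is the first step in the proof of \citep[Theorem~2]{zhou}, where $G$ and $H$ are needed only along the multitask run. Part (i) shows that when they hold on $U$, the same expression accounts for all orders in $\eta$. The proof is in Appendix~\ref{app:bound}.

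\section{Analysis and Discussion}
We now compare the proof with earlier arguments and examine its hypothesis. Nothing in this section is used in the proofs.

\subsection{Advantage of Subtracting First}
The proof in \citep{zhou} rests on a lemma that expands $\theta_t^{(j)}-\theta_\MT^{(j)}$ to second order, using two auxiliary sequences $p_t^j$ and $s_t^j$. That precision is unnecessary. The difference of iterates enters the gap already multiplied by $\eta$, so its second-order part affects only the remainder. The lemma, its induction and both sequences can therefore be dropped.

The shortest alternative that we know how to assemble from the literature uses the expansion of \citet[Section~5.1]{nichol}. For $k$ full-batch steps on a loss $f$, it reads
\[
\theta^{(k)}=\base-k\eta\,\nabla f(\base)+\eta^2\binom k2\nabla^2f(\base)\nabla f(\base)+O(\eta^3).
\]
Deriving it takes two approximations: a Taylor expansion of each gradient, and the replacement of the earlier gradients inside that expansion by their initial values. One then applies it to every $\Lb_t$ and to $\alpha\sum_t\Lb_t$, cancels the linear terms and regroups the quadratic ones. A third approximation, $C_k=\binom k2\sum_t\nabla^2\Lb_t(\base)\,r_t(\base)+O(\eta)$, is needed to recognize the result as \eqref{eq:later}.

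That route is already much shorter than the original. Our proof keeps only an approximation of the third kind, and every step before it is an equality. Table~\ref{tab:compare} summarizes the differences.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Proof in \citep{zhou} & Via \citep{nichol} & This paper\\
\midrule
Expands trajectories to second order & yes & yes & no\\
Computes and cancels first-order terms & yes & yes & no\\
Reduces $C_k$ to a closed form & no & yes & no\\
Gives an exact formula for the gap & no & no & yes\\
\bottomrule
\end{tabular}
\caption{Three routes to Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Two Derivatives are not Enough}\label{sec:smooth}
The hypothesis of Theorem~\ref{thm:main} holds whenever the losses are $C^3$ near $\base$. This includes feed-forward ReLU networks with cross-entropy loss, provided that no hidden preactivation vanishes at $\base$ on a training input. In that case the activation patterns are locally constant, so the logits are locally polynomial in the weights.

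Continuity of the Hessians alone does not give an $O(\eta^3)$ remainder. Take $d=1$, $\base=0$, $k=2$, $\alpha=1/4$, and a single task with $g_1(\theta)=1+|\theta|^{3/2}$. The loss is $C^2$ and its Hessian vanishes at $0$, so $C_2=0$. The first iterates are $\theta_1^{(1)}=-\eta$ and $\theta_\MT^{(1)}=-\eta/4$, which gives
\[
\theta_\TA^{(2)}-\theta_\MT^{(2)}=-\tfrac{\eta}{4}\bigl[g_1(-\eta)-g_1(-\eta/4)\bigr]=-\tfrac{7}{32}\,\eta^{5/2}.
\]

\section{Related work}
\textbf{Task Vectors and Model Merging:} Task arithmetic is due to \citet{ilharco}. Its one-epoch relation to multitask gradients appears in \citep{atm}, and the multi-epoch theorem and its coefficient are due to \citet{zhou}. \citet{daheim} express the error of a merged model through differences between task gradients at the finetuned and jointly trained solutions. The first equality in our proof is the analogue of their gradient mismatch along GD trajectories.

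\medskip\noindent
\textbf{Expansions in the Step Size:} \citet{nichol} expand several gradient steps around the initialization to analyze the Reptile algorithm, whose batched update has the form of task arithmetic. They also observe that a single step reduces to joint training. \citet{lim} study the second-order effect of local steps in federated averaging by backward error analysis. \citet{baumann} use a second-order expansion to distinguish scaling a task vector from scaling the learning rate.

\medskip\noindent
\textbf{Federated Learning:} \citet{tao} identify task arithmetic with one round of federated averaging \citep{mcmahan}. Controlling gradient differences by the drift of local iterates is standard in that literature \citep{scaffold}. Averaging a Hessian along a segment is also a classical device, and \citet{mangold} use it to obtain an exact expression for the limiting bias of federated averaging with strongly convex losses. We claim no novelty for these tools. Our contribution is to apply them between the finetuning and multitask iterates of the same epoch, where they produce the coefficient of \citep{zhou} directly.

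\section{Limitations and Future Work}
\paragraph{Limitations:} Like the original result, Theorem~\ref{thm:main} concerns full-batch GD with a fixed number of epochs and a vanishing step size. The bounds of Theorem~\ref{thm:bound} scale as $(k\eta)^2$ and $(k\eta)^3$, so they say little about training to convergence. We neither use nor reprove the architecture-specific estimates of $G$ and $H$ in \citep[Theorem~2]{zhou}.

\paragraph{Future Work:} Our first equality relies on the update being linear in the gradients. Adaptive optimizers lack this property, and it would be useful to find a comparable identity for them.

\section{Conclusion}
The gap between task arithmetic and multitask GD is exactly a sum of averaged Hessians applied to gradient mismatches. Moving the evaluation points in this sum gives the theorem of \citet{zhou} with its correct prefactor, and taking norms gives bounds at finite step size.

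\appendix
\section{Proofs}
\subsection{Proofs of Proposition~\ref{prop:exact} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Apply \eqref{eq:gd}, then the fundamental theorem of calculus, then \eqref{eq:gd} again:
\begin{align}
\theta_\TA^{(k)}-\theta_\MT^{(k)}
&=-\alpha\eta\sum_{t\in T}\sum_{j=0}^{k-1}\bigl[g_t(\theta_t^{(j)})-g_t(\theta_\MT^{(j)})\bigr]\label{eq:line1}\\
&=-\alpha\eta\sum_{t\in T}\sum_{j=0}^{k-1}A_t^{(j)}\bigl(\theta_t^{(j)}-\theta_\MT^{(j)}\bigr)\notag\\
&=-\alpha\eta^2\sum_{t\in T}\sum_{j=0}^{k-1}A_t^{(j)}\sum_{m=0}^{j-1}\bigl[g(\theta_\MT^{(m)})-g_t(\theta_t^{(m)})\bigr].\notag
\end{align}
The last sum is $\widehat C_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equality \eqref{eq:line1} uses only the definitions, so it holds for every $\eta$. For $k=1$ its right side is zero, because all runs start at $\base$. This proves \eqref{eq:first}.

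For $k>1$, take an open ball $U$ of radius $\rho$ about $\base$ on which the Hessians are Lipschitz. On $U$ the Hessians and the gradients are then all bounded and Lipschitz. Let $K$ bound $\|g\|$ and every $\|g_t\|$ there. A step from a point of $U$ has length at most $\eta K$. So once $k\eta K<\rho$, all iterates up to epoch $k$, and the segments between them, lie within $k\eta K$ of $\base$. Thus Proposition~\ref{prop:exact} applies, and the Lipschitz property gives
\[
A_t^{(j)}=\nabla^2\Lb_t(\theta_\MT^{(j-1)})+O(\eta),\qquad
g_t(\theta_t^{(m)})=g_t(\theta_\MT^{(m)})+O(\eta)
\qquad(0\le m<j<k).
\]
These substitutions turn \eqref{eq:Chat} into \eqref{eq:Cre}. The factors are bounded and the number of terms is fixed, so $\widehat C_k=C_k+O(\eta)$. This proves \eqref{eq:later}.
\end{proof}

\begin{remark}
The same three equalities without the common factor $\alpha$ give
\[
\sum_{t\in T}\tau_t^{(k)}+\eta\sum_{t\in T}\sum_{j=0}^{k-1}g_t(\theta_\MT^{(j)})=-\eta^2\widehat C_k=-\eta^2C_k+O(\eta^3).
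\]
This is the expansion of the multitask vector in \citep[Proposition~1]{zhou}, with the sign of the quadratic term corrected.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
Each of the sums \eqref{eq:Chat} and \eqref{eq:Cre} has $|T|\binom k2$ terms. Each term is a matrix of norm at most $H$ applied to a vector of norm at most $R$. Together with Proposition~\ref{prop:exact}, this gives (i).

For (ii), fix $t$ and $0\le m<j<k$. By \eqref{eq:gd},
\[
\|\theta_t^{(j)}-\theta_\MT^{(j)}\|\le j\eta R,\qquad
\|\theta_\MT^{(j)}-\theta_\MT^{(j-1)}\|\le\eta R,\qquad
\|\theta_t^{(m)}-\theta_\MT^{(m)}\|\le m\eta R .
\]
The first two bounds place the segment defining $A_t^{(j)}$ within $k\eta R$ of $\theta_\MT^{(j-1)}$. Hence the matrices in the corresponding terms of \eqref{eq:Chat} and \eqref{eq:Cre} differ by at most $Mk\eta R$. By the third bound, the vectors differ by at most $Hk\eta R$. The two terms therefore differ by at most
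\[
(Mk\eta R)\,R+H\,(Hk\eta R)=k\eta R\,(MR+H^2).
\]
Summing over the $|T|\binom k2$ terms and multiplying by $|\alpha|\eta^2$ gives (ii).
\end{proof}

\end{document}
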